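# Amplify- and Decode-and-Forward Interference Relay Games: The Exact Phase Condition That Guarantees a Pure Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $K$ interfering links whose transmitters selfishly divide their power among $Q$ relay-assisted bands. For full-power amplify-and-forward (AF) relaying, Belmega, Djeumou and Lasaulce proved that a pure Nash equilibrium exists for two users and one relay when either the direct links or the relay links can be neglected. We prove existence for any number of users, bands and parallel relays, with links of any strength, provided that the paths from each source to each destination differ pairwise in phase by at most $\pi/2$. This covers the whole path-loss model. The condition is exact: for $K,Q\ge2$, every assignment of phases that violates it gives a game without a pure equilibrium for an open set of link strengths. We prove the corresponding converse for decode-and-forward (DF) relaying with fixed, non-degenerate protocol parameters. When the DF sources also choose their cooperation degrees, an equilibrium exists for all gains. For AF with unrestricted phases, even approximate pure equilibria can fail to exist, and deciding existence is NP-hard when $K$ is part of the input.

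## I. Introduction

A relay added to a network of interfering links creates a second path from every source to every destination. The resulting model is the interference relay channel (IRC) [4]. When several bands are available and each transmitter maximizes its own rate, the first question is whether the power allocation (PA) game has a pure Nash equilibrium (NE).

Belmega, Djeumou and Lasaulce [1] studied this question for two users and one relay per band. Their existence theorem for estimate-and-forward needs no hypothesis on the gains, and we do not revisit it. Their other two protocols are covered only under conditions.

- For DF, the direct and relayed copies of the useful signal must add constructively [1, Thm. 4.2].
- For AF, the direct links must be negligible, or the relay links negligible, or the amplification gain constant [1, Thm. 4.4].

The AF theorem leaves out a full-power relay whose paths are comparable to the direct ones, although this case is used in the simulations of [1]. It is harder because a user's power changes the relay gain, and hence the interference that this same user receives.

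Our main result, Theorem 4.5, determines exactly which channel phases guarantee a pure NE under full-power AF, for any $K,Q\ge 2$ and any number of parallel relays. Theorem 4.3 shows that the DF condition of [1] is exact in the same sense. Theorem 4.4 removes that condition when the cooperation degrees are part of the strategies. Theorems 4.6–4.8 describe single-relay AF games outside the phase condition.

The closest work besides [1] is the earlier preprint [2] by the same authors (see also [3]). For two users and one relay per band, it asserts existence for all gains, under both full-power AF and DF [2, Thms. 3.2 and 4.1]. It thus anticipates a special case of our sufficiency result, but our counterexamples show that both assertions are false as stated. The same preprint leaves open the DF game treated in Theorem 4.4. Ren and van der Schaar [5] prove existence for many users with dedicated AF relays. Their model has no direct links and treats all other relays' signals as noise, so phases play no role in it. Shi et al. [6] study a different game, in which power is divided between hops. As in [1], our existence results end with an application of Rosen's theorem [7].

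Sec. II gives the model and Sec. III the rates. Sec. IV contains the equilibrium analysis, Sec. V a numerical example, and Sec. VI concluding remarks. The longer proofs are in the appendices.

## II. System Model

There are $K$ source–destination pairs $(\mathcal S_i,\mathcal D_i)$ and $Q$ disjoint bands. Each band has $L$ full-duplex relays, which are parallel in the sense that they do not hear one another. The model of [1] is the case $K=2$, $L=1$. On a given band, relay $r$ and destination $i$ receive

$$
\tilde Y_r=\sum_{j} f_{jr}X_j+\tilde Z_r,\qquad
Y_i=\sum_j h_{ji}X_j+\sum_{r} g_{ri}\tilde X_r+Z_i. \tag{1}
$$

The gains $h_{ji},f_{jr},g_{ri}$ are fixed complex numbers. The inputs $X_j$ and the noises $\tilde Z_r,Z_i$ are independent, centered and Gaussian, with variances $p_j\ge 0$, $n_r>0$ and $N_i>0$. Relay $r$ sends $\tilde X_r$ and has power $\Pi_r>0$. All these quantities may depend on the band $q$. Source $i$ has a budget $P_i>0$, so that $\sum_q p_i^{(q)}\le P_i$. Receivers treat interference as noise, and there is no coordinated time-sharing.

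**Notational conventions**

We write $C(x)=\log_2(1+x)$ and $\bar\tau=1-\tau$. The band index is omitted when it is clear, and so is the relay index when $L=1$. The index $-i$ refers to the users other than $i$. The *path gains* from $\mathcal S_j$ to $\mathcal D_i$ are

$$
b_{ji,0}=h_{ji},\qquad b_{ji,r}=f_{jr}g_{ri}\quad(1\le r\le L).
$$

## III. Transmission Rates on a Single Band

The following expressions define the utilities. For $K=2$ and $L=1$ they are the rates of [1].

### A. Rates for the DF protocol

Here $L=1$. Source $j$ has a cooperation degree $\tau_j\in[0,1]$ and is given a fraction $\nu_j\ge0$ of the relay power, with $\sum_j\nu_j\le1$. The power that $\mathcal D_i$ receives from user $j$ is

$$
E_{ji}=|h_{ji}|^2p_j+|g_i|^2\nu_j\Pi+2\,\mathrm{Re}(h_{ji}g_i^*)\sqrt{\tau_jp_j\nu_j\Pi}\ \ge 0 .
$$

The rate of user $i$ is

$$
R_i^{\rm DF}=C\left(\min\left\{\frac{|f_i|^2\bar\tau_ip_i}{\sum_{j\ne i}|f_j|^2\bar\tau_jp_j+n},\ \frac{E_{ii}}{\sum_{j\ne i}E_{ji}+N_i}\right\}\right). \tag{2}
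$$

### B. Rates for the AF protocol

Relay $r$ sends $\tilde X_r=a_r\tilde Y_r$, without delay and at full power. Put

$$
a_0=1,\qquad a_r=\sqrt{\frac{\Pi_r}{\sum_j|f_{jr}|^2p_j+n_r}},\qquad H_{ji}=\sum_{r=0}^La_rb_{ji,r}.
$$

The rate of user $i$ is $R_i^{\rm AF}=C(S_i/I_i)$, where

$$
S_i=|H_{ii}|^2p_i,\qquad I_i=\sum_{j\ne i}|H_{ji}|^2p_j+\sum_{r=1}^La_r^2|g_{ri}|^2n_r+N_i. \tag{3}
$$

Relays with a constant gain need no separate treatment, since they can be absorbed into $h_{ji}$ and $N_i$.

## IV. Multi-Band Power Allocation Games and Their Nash Equilibria

In the games $\mathcal G^{\rm DF}$ and $\mathcal G^{\rm AF}$, user $i$ chooses $\underline p_i$ in

$$
\mathcal A_i=\Big\{\underline p_i\in[0,\infty)^Q:\ \sum_qp_i^{(q)}\le P_i\Big\}
$$

and obtains the utility $u_i=\sum_qR_i^{(q)}$. The utilities are continuous in the powers and in the gains.

*Definition 4.1:* [Equilibria] *Let $\lambda\ge1$. A state $\underline p$ is a $\lambda$-approximate pure NE if $u_i(\underline p_i',\underline p_{-i})\le\lambda u_i(\underline p)$ for all $i$ and all $\underline p'_i\in\mathcal A_i$. For $\lambda=1$ it is a pure NE.*

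We use [7, Thm. 1]. It states that a game with finitely many players has a pure NE if the strategy sets are nonempty, compact and convex, and each utility is continuous in the state and concave in the player's own strategy.

*Definition 4.2:* [Constructive channels] *A DF channel is constructive if, on every band, $\mathrm{Re}(h_{ii}g_i^*)\ge0$ for all $i$. An AF channel is constructive if, on every band,*

$$
\mathrm{Re}\big(b_{ji,r}\,b_{ji,t}^*\big)\ge0\qquad\text{for all }i,j\text{ and all }r,t\in\{0,\dots,L\}. \tag{4}
$$

*A phase pattern is a choice of an argument for every gain. It is constructive if the channel with these arguments and unit moduli is constructive.*

### A. Equilibrium analysis for the DF protocol

*Theorem 4.3:* [Exact phase condition for DF] *Let the parameters $\tau_i^{(q)}$ and $\nu_i^{(q)}$ be fixed.*

*(a) If the channel is constructive, $\mathcal G^{\rm DF}$ has a pure NE.*

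*(b) Suppose that $K,Q\ge2$, that all $\tau_i^{(q)}\in(0,1)$, and that all $\nu_i^{(q)}>0$. Fix any budgets, relay powers and noise variances. For every non-constructive phase pattern, there is a nonempty open set of positive moduli for which $\mathcal G^{\rm DF}$ has no pure NE.*

Part (a) is [1, Thm. 4.2], whose proof works for any $K$: the first ratio in (2) is linear in $p_i$ and the second is concave. Part (b) is proved in Appendix B.

The obstruction disappears if the sources may adjust their cooperation degrees.

*Theorem 4.4:* [DF with strategic cooperation degrees] *Fix the fractions $\nu_i^{(q)}$ and caps $\hat\tau_i^{(q)}\in[0,1]$. If each user $i$ chooses both $\underline p_i\in\mathcal A_i$ and $\tau_i^{(q)}\in[0,\hat\tau_i^{(q)}]$ for every $q$, then a pure NE exists for all channel gains.*

*Proof:* Put $w_i^{(q)}=\tau_i^{(q)}p_i^{(q)}$. The rates (2) are continuous functions of the powers and of these variables. The constraints $0\le w_i^{(q)}\le\hat\tau_i^{(q)}p_i^{(q)}$ and $\underline p_i\in\mathcal A_i$ define compact convex strategy sets.

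Restrict user $i$ to $w_i^{(q)}=0$ on every band where $\mathrm{Re}(h_{ii}g_i^*)<0$. Both ratios in (2) are then concave in $(p_i,w_i)$, so the restricted game has a pure NE.

On a restricted band, replacing $w_i$ by $0$ decreases neither numerator in (2) and changes neither denominator. Every deviation is therefore matched or improved by a restricted one, and the NE is also an NE of the full game. ∎

Caps equal to $1$ give the game left open in [2, Sec. IV]. Caps whose sum is at most $1$ enforce the constraint $\tau_1+\tau_2\le1$ of [1].

### B. Equilibrium analysis for the AF protocol

*Theorem 4.5:* [Exact phase condition for AF]

*(a) For any $K$, $Q$ and $L$, if the channel is constructive, then each $u_i$ is concave in $\underline p_i$ and $\mathcal G^{\rm AF}$ has a pure NE. If moreover every source has a nonzero path to its own destination on every band, then a pure NE also exists for all sufficiently close complex gains.*

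*(b) Suppose that $K,Q\ge2$. Fix any budgets, relay powers and noise variances. For every non-constructive phase pattern, there is a nonempty open set of positive moduli for which $\mathcal G^{\rm AF}$ has no pure NE.*

*Hence, for $K,Q\ge2$, a phase pattern guarantees a pure NE for all moduli if and only if it is constructive.*

The two parts are proved in Appendices A and B.

Nonnegative real gains satisfy (4). In the path-loss model an equilibrium therefore exists wherever the nodes are placed. Part (b) shows that a single obtuse angle, on one band, removes the guarantee. Unlike in DF, this is true even if the angle is between two paths of an *interfering* signal.

Part (a) contains the three cases of [1, Thm. 4.4]. The proof in [1] discards the negligible links. This leaves at most one path for each pair $(j,i)$, so (4) holds trivially. A constant amplification gain is the case $L=0$.

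### C. The AF protocol with non-constructive phases

Here $L=1$. Let $\delta\in[0,1]$ be the least number such that

$$
-2a\,\mathrm{Re}(h_{ji}b_{ji,1}^*)\le\delta\big(|h_{ji}|^2+a^2|b_{ji,1}|^2\big) \tag{5}
$$

for all $i,j$, all bands and all states. Constructive channels are those with $\delta=0$.

*Theorem 4.6:* [Approximate equilibria]

*(a) If $\delta<1$, then $\mathcal G^{\rm AF}$ has a $(1-\delta)^{-2}$-approximate pure NE.*

*(b) For every $M>0$ and $Q\ge1$ there is a two-user AF game with real gains in which, at every state, some user has utility at most $1$ and can unilaterally obtain at least $M$.*

Thus no additive or multiplicative approximation guarantee holds for all channels.

If the direct paths dominate the relay paths by a factor $\Lambda$, or conversely, then $\delta\le2/\Lambda$. Part (a) then gives a $(1+O(1/\Lambda))$-approximate NE. No fixed ratio guarantees an exact one, so the conditions "$\gg$" in [1, Thm. 4.4] cannot be replaced by a universal constant.

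*Theorem 4.7:* [Weak links can destroy the equilibrium] *Let $\Lambda>1$ and $K=Q=2$. For each of the following conditions, there is an AF game without a pure NE that satisfies it for all $i,j$, all bands and all states:*

*(i) $a|b_{ji,1}|\ge\Lambda|h_{ji}|$;*

*(ii) $|h_{ji}|\ge\Lambda a|b_{ji,1}|$.*

Theorems 4.6 and 4.7 are proved in Appendix C.

Theorem 4.5 classifies phase patterns. Unless P = NP, individual channels cannot be classified by a polynomial-time test.

*Theorem 4.8:* [Complexity] *With $K$ part of the input, deciding whether $\mathcal G^{\rm AF}$ has a pure NE is NP-hard, even for $Q=2$, $L=1$ and real rational parameters.*

The proof, in Appendix D, encodes the kernels of a digraph. The link between kernels and equilibria is known for public goods games on digraphs [9], [10], and directed cycles give counterexamples in discrete spectrum sharing games [11]. The step specific to our setting is to make a continuous PA game behave like a discrete one, by means of a destructive relay path.

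## V. Numerical Example

Take AF with $K=Q=2$, $L=1$, $P_1=1$ and $P_2=1/2$. On band 1, let

$$
(h_{11},h_{12},h_{21},h_{22})=(-\sqrt2,\sqrt2,0,1),\qquad (f_1,f_2,g_1,g_2)=(1,1,1,0),
$$

with $\Pi=N_1=N_2=1$ and $n=0.01$. On band 2, let $h_{22}=1$ and $N_2=5/2$, and let all other gains vanish. Write $x=p_1^{(1)}$ and $y=p_2^{(1)}$.

The best response of user 2 is $y=\min\{1/2,\,1-x\}$. The utility of user 1 is $C(F(x,y))$, where

$$
F(x,y)=\frac{x\big(\sqrt{2(x+y+0.01)}-1\big)^2}{x+2y+0.02}.
$$

Along the best response of user 2 we have $x+y\ge1/2$, and hence $\partial_xF>0$. The only candidate for an NE is therefore $(x,y)=(1,0)$. But $F(1,0)<0.18<0.19<F(1/8,0)$, so there is no pure NE. By Theorem 4.5(a), changing the sign of $h_{11}$ restores one.

## VI. Conclusion

For full-power AF, and for DF with fixed non-degenerate parameters, constructive combining is exactly the phase condition that guarantees a pure equilibrium with at least two users and two bands. For AF the condition concerns the interfering signals as well as the useful ones, and it allows any number of parallel relays. We have not addressed uniqueness, convergence of best responses, or relays that hear one another.

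## Appendix A

### Proof of Theorem 4.5(a) (concavity of the AF rate)

Fix a band, a user $i$, and the powers of the other users. Write $p=p_i$, $S=S_i$, $I=I_i$, $T=S+I$ and $b_r=b_{ii,r}$. The functions $S$ and $I$ are smooth on $p\ge0$, and primes denote derivatives in $p$. The idea is to show that the curvature of $S$ compensates for the variation of $I$.

For $r\ge1$ put

$$
M_r=\sum_{j\ne i}|f_{jr}|^2p_j+n_r,\qquad \kappa_r=\frac{|f_{ir}|^2}{|f_{ir}|^2p+M_r},
$$

and put $\kappa_0=0$. For all $r\ge0$ we have $a_r'=-\kappa_ra_r/2$ and $\kappa_r'=-\kappa_r^2$. Define

$$
e_r=a_r\sqrt{\kappa_r(1-p\kappa_r)},\qquad W=\sum_{r=0}^L|b_r|e_r .
$$

Since $|f_{ir}|^2(1-p\kappa_r)=\kappa_rM_r$ for $r\ge1$, we also have

$$
W=\sum_{r=1}^L\kappa_ra_r|g_{ri}|\sqrt{M_r}. \tag{6}
$$

**Step 1: $(\ln I)''\ge0$.** Each $a_r$ is log-convex, because $(\ln a_r)''=\kappa_r^2/2$. By (3) and (4), $I$ is a nonnegative linear combination of the products $a_ra_t$ with $0\le r,t\le L$. Products and sums of log-convex functions are log-convex [12, Sec. 3.5].

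**Step 2: $(I')^2\le(I-N_i)W^2$.** Consider the random variables

$$
V_0=\sum_{j\ne i}h_{ji}X_j,\qquad V_r=g_{ri}\Big(\sum_{j\ne i}f_{jr}X_j+\tilde Z_r\Big)\quad(r\ge1),
$$

which do not depend on $p$. In the $L^2$ norm, $I-N_i=\|\sum_ra_rV_r\|^2$, and $\|V_r\|=|g_{ri}|\sqrt{M_r}$ for $r\ge1$. The Cauchy–Schwarz and triangle inequalities, together with (6), give

$$
|I'|\le\Big\|\sum_ra_rV_r\Big\|\,\Big\|\sum_r\kappa_ra_rV_r\Big\|\le\sqrt{I-N_i}\;W .
$$

**Step 3: $S''\le-W^2$.** By continuity we may assume $p>0$. Put $\sigma_r=pa_r^2$. Then $\sigma_r'=a_r^2(1-p\kappa_r)$ and $\sigma_r''=-2e_r^2$. For all $r,t$,

$$
\begin{aligned}
\big(\sqrt{\sigma_r\sigma_t}\big)''
&=\sqrt{\sigma_r\sigma_t}\left[\frac12\Big(\frac{\sigma_r''}{\sigma_r}+\frac{\sigma_t''}{\sigma_t}\Big)-\frac14\Big(\frac{\sigma_r'}{\sigma_r}-\frac{\sigma_t'}{\sigma_t}\Big)^2\right]\\
&\le-\sqrt{\sigma_r\sigma_t}\Big(\frac{e_r^2}{\sigma_r}+\frac{e_t^2}{\sigma_t}\Big)\le-2e_re_t .
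\end{aligned}
$$

Now $S=\sum_{r,t}\mathrm{Re}(b_rb_t^*)\sqrt{\sigma_r\sigma_t}$, and the coefficients are nonnegative by (4). Therefore

$$
S''\le-2\Big|\sum_rb_re_r\Big|^2. \tag{7}
$$

If all $b_r$ vanish, the claim is trivial. Otherwise, rotate them together so that one is a positive real number. By (4), the arguments of the nonzero $b_r$ then lie in $[-\pi/2,\pi/2]$. By (4) again, the largest and smallest arguments differ by at most $\pi/2$. All nonzero $b_r$ thus lie within an angle $\pi/4$ of one direction. Projecting on this direction gives $|\sum_rb_re_r|\ge W/\sqrt2$, and (7) yields $S''\le-W^2$.

**Step 4: conclusion.** Let $\rho=\ln T-\ln I=(\ln2)R_i^{\rm AF}$. Using $I''=I(\ln I)''+(I')^2/I$, and then Steps 1–3, we obtain

$$
T\rho''=S''+\frac{(I')^2}{I}-S(\ln I)''-\frac{(T')^2}{T}\ \le\ -\frac{N_iW^2}{I}-\frac{(T')^2}{T}\ \le\ 0. \tag{8}
$$

Summing over the bands shows that $u_i$ is concave in $\underline p_i$. Rosen's theorem gives a pure NE.

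Suppose now that some $b_r$ is nonzero. If this holds for some $r\ge1$, then $W>0$. Otherwise $W=0$, so $I'=0$ by Step 2, and $T'=|h_{ii}|^2>0$. In both cases (8) gives $\rho''<0$.

The function $\rho''$ is jointly continuous in the gains and the powers, and the powers range over a compact set. So $\rho''$ stays negative at all states for all sufficiently close gains. Under the additional hypothesis this holds for every user and band, and Rosen's theorem applies again. ∎

## Appendix B

### Proof of Theorems 4.3(b) and 4.5(b) (necessity of the phase conditions)

**Reductions**

*Lemma B.1: Suppose that a game with compact strategy sets and continuous utilities has no pure NE. Then neither does any game on the same sets whose utilities are uniformly close enough.*

*Proof:* The largest gain that a player can obtain by deviating is a continuous positive function of the state. It has a minimum $\Delta>0$. Perturbing the utilities by less than $\Delta/2$ keeps it positive. ∎

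Written in the fractions $p_i^{(q)}/P_i$, the rates depend on the gains, budgets, relay powers and noises only through

$$
h_{ji}\sqrt{P_j/N_i},\qquad f_{jr}\sqrt{P_j/n_r},\qquad g_{ri}\sqrt{\Pi_r/N_i}.
$$

We may therefore choose the budgets, relay powers and noises freely, and rescale the moduli afterwards. We may also use zero moduli, since Lemma B.1 then supplies a nearby open set of positive ones.

Relabel so that the phase condition fails on band 1 at $\mathcal D_1$. In the constructions below, parameters without a band index belong to band 1. Unspecified gains are zero. Unspecified budgets, noise variances and relay powers equal $1$. Put $x=p_1^{(1)}\in[0,1]$ and $y=p_2^{(1)}\in[0,P_2]$.

Users $3,\dots,K$ will have no influence on the game. The utility of user 1 will be $C(F(x,y))$, for a function $F$ that involves neither the gains into $\mathcal D_2$ nor the noise at $\mathcal D_2$.

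**The second user**

Given $\alpha\ge P_2$, $\beta>0$ and $N>0$, set

$$
|h_{22}^{(1)}|=|h_{22}^{(2)}|=1,\quad|h_{12}^{(1)}|^2=2\beta,\quad N_2^{(1)}=N,\quad N_2^{(2)}=N+2\alpha-P_2 .
$$

Under AF,

$$
u_2=C\Big(\frac{y}{N+2\beta x}\Big)+C\Big(\frac{p_2^{(2)}}{N+2\alpha-P_2}\Big). \tag{9}
$$

Under DF we will have $f_2^{(1)}\ne0$, and we take $|f_2^{(2)}|=1$. On bands 1 and 2, the first ratio in (2) for user 2 is then at least $p_2^{(q)}$ times a positive constant independent of $N$. The second ratio is at most $p_2^{(q)}/N$. So (9) also holds under DF once $N$ is large.

By water-filling, the unique best response for (9) has

$$
y=\min\{P_2,\ \max\{0,\ \alpha-\beta x\}\}. \tag{10}
$$

*Lemma B.2: Suppose that $x_0\in(0,1)$ and $y_0\in[0,P_2)$ satisfy:*

- *(S1) $F(\cdot,y)$ is strictly increasing on $[x_0,1]$ for each $y\in[y_0,P_2]$;*
- *(S2) $F(x,P_2)<F(1,P_2)$ for all $x\in[0,x_0]$;*
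- *(S3) $F(x,y_0)>F(1,y_0)$ for some $x\in[0,1]$.*

*Then $\alpha$ and $\beta$ can be chosen so that there is no pure NE.*

*Proof:* Let the line $y=\alpha-\beta x$ pass through $(x_0,P_2)$ and $(1,y_0)$. Consider a state satisfying (10). If $x\le x_0$, then $y=P_2$, and user 1 can improve by (S2). If $x_0<x<1$, then $y\in(y_0,P_2)$, and user 1 can improve by (S1). If $x=1$, then $y=y_0$, and user 1 can improve by (S3). ∎

It remains to obtain (S1)–(S3) from each kind of violation. For $k\in(0,1]$ put

$$
G_k(s)=1-2\sqrt2k^2s+2k^2s^2=1-k^2+k^2(\sqrt2s-1)^2 .
$$

Both $G_k$ and $G_k'$ are positive for $s>1/\sqrt2$. Since $1/2>\sqrt2-1$,

$$
G_k\big(\sqrt{1/8}\big)>G_k(1). \tag{11}
$$

**Case 1: DF**

Let $c<0$ be the cosine of the angle between $h_{11}$ and $g_1$, and put $k=|c|\sqrt{\tau_1}\in(0,1)$. Choose

$$
|h_{11}|=\sqrt2k,\qquad |g_1|^2\nu_1=|f_1|^2\bar\tau_1=|f_2|^2\bar\tau_2=1 .
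$$

With the constant $J=1+|g_1|^2\sum_{j\ne1}\nu_j$, we get

$$
F(x,y)=\min\Big\{\frac{x}{y+n},\ \frac{G_k(\sqrt x)}{J}\Big\}.
$$

Take $x_0=1/2$, $y_0=0$, $n=J/8$ and $P_2=J/(1-k^2)$.

Both terms increase strictly on $[1/2,1]$, which gives (S1). At $y=P_2$ the first term is below $(1-k^2)/J$, so it is the minimum for every $x$. This gives (S2). Finally, $G_k(\sqrt{1/8})<1$, so (11) gives

$$
F(1/8,0)=G_k(\sqrt{1/8})/J>G_k(1)/J\ge F(1,0).
$$

This is (S3), and Theorem 4.3(b) follows.

**Case 2: AF, with an obtuse angle between $b_{11,0}$ and $b_{11,r}$**

Let $-k<0$ be the cosine of this angle. Choose $|f_{1r}|=|f_{2r}|=|g_{r1}|=1$, $|h_{11}|=\sqrt2k$ and $n_r=n$. With $s=\sqrt{x+y+n}$,

$$
F(x,y)=\frac{x}{x+2y+2n}\,G_k(s). \tag{12}
$$

Thus $\partial_xF>0$ whenever $x+y\ge1/2$. This gives (S1) and (S2) for $x_0=P_2=1/2$ and $y_0=0$. As $n\to0$, $F(x,0)\to G_k(\sqrt x)$ for each $x>0$. By (11), (S3) holds for small $n$.

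**Case 3: AF, with an obtuse angle between $b_{11,r}$ and $b_{11,t}$, where $r,t\ge1$**

Let $-k<0$ be the cosine of this angle. Keep relay $r$ and the values $x_0,y_0,P_2$ of Case 2, but set $h_{11}=0$. Relay $t$ will imitate the direct link. Choose $|f_{1t}|=|g_{t1}|=1$, $n_t=\Omega$ and $\Pi_t=2k^2\Omega$. Then

$$
a_t=\sqrt2k\sqrt{\frac{\Omega}{x+\Omega}},\qquad I_1=\frac{y+n}{s^2}+1+\frac{2k^2\Omega^2}{x+\Omega}.
$$

For fixed $n>0$, as $\Omega\to\infty$,

$$
2k^2\Omega\,F(x,y)\longrightarrow\frac{x}{x+y+n}\,G_k(s).
$$

The convergence is uniform on $[0,1]\times[0,1/2]$, and so is that of the $x$-derivative. As in Case 2, the limit has a positive $x$-derivative on the compact set $\{x+y\ge1/2\}$, and it satisfies (S3) for small $n$. Fix such an $n$. Then (S1)–(S3) hold for large $\Omega$.

**Case 4: AF, with an obtuse angle between two paths of an interferer**

Call the interferer user 2. Let the two paths be $b_{21,r}$ and $b_{21,t}$, with $r\ge1$ and $t\ge0$. We may assume that the cosine $c$ of the angle between $h_{11}$ and $b_{11,r}$ is nonnegative, since otherwise Case 2 applies.

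Let $\omega$ be the unit complex number with the phase of $b_{21,r}$. For parameters $d,\eta>0$ choose

$$
|h_{11}|=d,\qquad|f_{1r}|=|g_{r1}|=1,\qquad|f_{2r}|^2=n_r=\eta .
$$

The other paths of user 2 are chosen as follows.

- If $t=0$, take $|h_{21}|=1$. Put $B(y)=h_{21}$ and $J(y)=1+y$.
- If $t\ge1$, take $|f_{2t}|=|g_{t1}|=1$. Put $B(y)=h_{21}+b_{21,t}/\sqrt{y+1}$ and $J(y)=1+y|B(y)|^2+1/(y+1)$. Take $|h_{21}|>0$ small enough that $\mathrm{Re}(B(1)\omega^*)<0$.

In both cases define $\ell(y)=y\,\mathrm{Re}(B(y)\omega^*)/\sqrt{y+1}$. The functions $J$ and $\ell$ do not depend on $x$, $d$ or $\eta$, and they satisfy

$$
\ell^2<J,\qquad \ell(1)<0,\qquad J(y)\to\infty\ \text{ as }y\to\infty .
$$

Put $s=\sqrt{x+\eta(y+1)}$ and $z=\sqrt{\eta(y+1)}/s\in(0,1]$. Then $a_r=1/s$, and (3) becomes

$$
S_1=(1-z^2)\Gamma(s),\qquad I_1=J+2\ell z+z^2,
$$

where $\Gamma(s)=1+2dcs+d^2s^2$. Note that $\Gamma\ge1$ and $\Gamma'>0$ for $s>0$. We therefore have

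$$
J(y)F(x,y)=\Gamma(s)\Psi(z,y),\qquad \Psi(z,y)=\frac{(1-z^2)J(y)}{J(y)+2\ell(y)z+z^2}. \tag{13}
$$

Take $x_0=1/4$ and $y_0=1$. We choose $d$, then $P_2$, then $\eta$.

Since $\Psi(0,1)=1$ and $\partial_z\Psi(0,1)=-2\ell(1)/J(1)>0$, there is $z_0\in(0,1)$ with $\Psi(z_0,1)>1$. Fix $d>0$ so small that

$$
\Gamma(1)<\Psi(z_0,1). \tag{14}
$$

For $J>1$ and $z\in[0,1]$ we have $\Psi\le J/(\sqrt J-1)^2$, and this bound tends to $1$ as $y\to\infty$. Fix $P_2>1$ so large that

$$
\Gamma(1/2)\max_{0\le z\le1}\Psi(z,P_2)<\Gamma(1). \tag{15}
$$

Now let $\eta\to0$. On $[1/4,1]\times[1,P_2]$, both $z$ and $\partial_xz$ tend uniformly to $0$. Hence $JF\to\Gamma(\sqrt x)$ uniformly there, together with the $x$-derivative. The derivative of the limit is at least $d^2$, so (S1) holds for small $\eta$. Also $J(y)F(1,y)\to\Gamma(1)$.

For $x\le1/4$, (13) gives

$$
J(P_2)F(x,P_2)\le\Gamma\Big(\sqrt{1/4+\eta(P_2+1)}\Big)\max_z\Psi(z,P_2).
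$$

By (15), (S2) holds for small $\eta$.

Finally, the point $x=2\eta(z_0^{-2}-1)$ lies in $[0,1]$ for small $\eta$, and it gives $z=z_0$ when $y=1$. At this point $J(1)F(x,1)\ge\Psi(z_0,1)$. By (14), (S3) holds for small $\eta$.

Cases 2–4 cover every violation of (4), which proves Theorem 4.5(b). ∎

## Appendix C

### Proof of Theorems 4.6 and 4.7 (approximate equilibria and weak links)

We keep the conventions of Appendix B for unspecified parameters.

**Theorem 4.6(a)**

Whenever $\mathrm{Re}(h_{ji}b_{ji,1}^*)<0$, rotate $h_{ji}$ so that this real part becomes zero. The new channel, marked by hats, is constructive and has the same amplification gains. By (5),

$$
(1-\delta)|\hat H_{ji}|^2\le|H_{ji}|^2\le|\hat H_{ji}|^2 .
$$

Each ratio $S_i/I_i$ thus lies between $1-\delta$ and $(1-\delta)^{-1}$ times its new value. Since $C(\theta v)\ge\theta C(v)$ for $\theta\in[0,1]$, it follows that $(1-\delta)\hat u_i\le u_i\le\hat u_i/(1-\delta)$.

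By Theorem 4.5(a), the new game has a pure NE $\underline p$. Every deviation satisfies

$$
u_i(\underline p_i',\underline p_{-i})\le\frac{\hat u_i(\underline p_i',\underline p_{-i})}{1-\delta}\le\frac{\hat u_i(\underline p)}{1-\delta}\le\frac{u_i(\underline p)}{(1-\delta)^2}. \qquad∎
$$

**Theorem 4.6(b)**

We use interference neutralization [13], arranged so that the two users need different relay gains to achieve it. Only band 1 has nonzero gains.

Let $0<\epsilon\le1/100$. Put $n=N_1=N_2=\epsilon^4$ and $s_i=\sqrt{1+n+i\epsilon}$ for $i=1,2$. Choose $f_i=g_i=1$ and $h_{i1}=h_{i2}=-1/s_{-i}$. With $s=\sqrt{p_1+p_2+n}$,

$$
\frac{S_i}{I_i}=\frac{A_i}{A_{-i}+n(1+s^2)},\qquad A_i=p_i\Big(1-\frac{s}{s_{-i}}\Big)^2 .
$$

At any state, a user with $A_i\le A_{-i}$ has utility at most $C(1)=1$. We show that either user can always obtain at least $C(1/(60\epsilon))$.

If $p_{-i}\ge2\epsilon$, take $p_i=1+i\epsilon-p_{-i}\in[\epsilon,1]$. Then $s=s_i$, so $A_{-i}=0$ and

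$$
A_i\ge\frac{\epsilon^3}{s_{-i}^2(s_1+s_2)^2}\ge\frac{\epsilon^3}{5}.
$$

Since $n(1+s^2)\le3\epsilon^4$, we get $S_i/I_i\ge1/(15\epsilon)$.

If $p_{-i}<2\epsilon$, take $p_i=1/4-p_{-i}-n\ge1/5$. Then $s=1/2$, so $A_i\ge1/20$ and $A_{-i}+n(1+s^2)\le3\epsilon$. Hence $S_i/I_i\ge1/(60\epsilon)$.

Choosing $\epsilon$ small completes the proof. ∎

**Theorem 4.7(i)**

Take the gains of Case 2 of Appendix B, with $k=1/(2\Lambda)$ and $P_2=1/2$. Fix $n\le1/2$ small enough for (S3).

This time user 2 is served only through the relays. On band 1, set $g_2=1$ and $h_{12}=h_{22}=0$. On band 2, set $f_2=g_2=1$, with relay noise $n+1/2$ and no other nonzero gain. The only nonzero direct gain is $h_{11}^{(1)}$, of modulus $\sqrt2k$. Since $a\ge1/\sqrt2$ on band 1, condition (i) holds.

As $N_2\to0$ on both bands, $u_2$ converges uniformly to

$$
C\Big(\frac{y}{x+n}\Big)+C\Big(\frac{p_2^{(2)}}{n+1/2}\Big).
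$$

The best response for this limit is $y=(1-x)/2$. It satisfies $x+y\ge1/2$, where $\partial_xF>0$ by (12). An NE of the limit game would thus have $(x,y)=(1,0)$, which (S3) excludes. By Lemma B.1, there is no pure NE for small $N_2>0$. ∎

**Theorem 4.7(ii)**

Take $P_2=1$, and give user 2 the utility (9) with $\alpha=\beta=1$. Its best response is $y=1-x$. On band 1, set $h_{11}=h_{21}=f_1=f_2=1$ and $g_1=-1/\Lambda$. Condition (ii) holds because $a\le1$.

The function $\varphi(v)=\big(1-\Lambda^{-1}(1+v)^{-1/2}\big)^2$ is strictly increasing. Choose $\mu\in(\varphi(1),\varphi(2))$ and set $h_{11}^{(2)}=\sqrt\mu$. As $N_1\to\infty$ on both bands, $(N_1\ln2)\,u_1$ converges uniformly to $x\varphi(x+y)+\mu p_1^{(2)}$.

In the limit game, a best response of user 1 uses the whole budget. It has $x\in\{0,1\}$, because for $0<x<1$,

$$
x\varphi(x+y)+\mu(1-x)<\max\{\varphi(1+y),\mu\}.
$$

If $x=0$, then $y=1$, and user 1 prefers $x=1$. If $x=1$, then $y=0$, and user 1 prefers $x=0$. The limit game has no pure NE. Rescaling a utility does not change the equilibria, so Lemma B.1 applies for large $N_1$. ∎

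## Appendix D

### Proof of Theorem 4.8 (complexity)

A kernel of a loopless digraph is a set of vertices that contains a vertex exactly when it contains none of that vertex's out-neighbors. Deciding whether a digraph has a kernel is NP-complete, a result of Chvátal [8, problem GT57].

Take a digraph on $K$ vertices. Put $A_{ij}=1$ if $i\to j$ is an arc, and $A_{ij}=0$ otherwise. Let $m=m_0K^4$, where $m_0$ is a large absolute integer constant. All budgets, relay powers and relay noises equal $1$, and $N_i=m^2$ on both bands. The gains are as follows.

- On band 1, $f_i=h_{ii}=1$, $g_i=-1/10$, and $h_{ji}=mA_{ij}$ for $j\ne i$.
- On band 2, $h_{ii}=4/5$, and all other gains vanish.

This instance has polynomial size. The rate on band 2 is strictly increasing, so every best response has the form $(x_i,1-x_i)$.

Put $v=1+\sum_jx_j$ and $t_i=\sum_{j\ne i}A_{ij}x_j$. On band 1 we have $a=v^{-1/2}$ and $S_i=x_i\varphi$, where $\varphi=(1-a/10)^2\in[0.81,1]$. Moreover,

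$$
\frac{I_i}{m^2}=1+\sum_{j\ne i}x_j\Big(A_{ij}-\frac{a}{10m}\Big)^2+\frac{a^2}{100m^2}=1+t_i+O(K/m).
$$

Here and below, the error bounds have absolute constants and also apply to the first two $x_i$-derivatives. This holds because $a$ and its first two derivatives are bounded by $1$.

We have $I_i/m^2\ge1$. Also, $m^2\ln(1+\zeta/m^2)-\zeta$ and its first two derivatives are $O(m^{-2})$ for $\zeta\in[0,1]$. It follows that

$$
(m^2\ln2)\,u_i=\frac{x_i\varphi}{1+t_i}+0.64\,(1-x_i)+O(K/m). \tag{16}
$$

Since $0\le x_i\le v$ and $1\le v\le K+1$,

$$
\frac{\partial^2(x_i\varphi)}{\partial x_i^2}
=\frac15\Big(v^{-3/2}-\frac34x_iv^{-5/2}\Big)-\frac1{50}\big(v^{-2}-x_iv^{-3}\big)
\ge\frac{0.03}{(K+1)^{3/2}} .
$$

Since $1+t_i\le K$, the second derivative of (16) is at least $0.03\,K^{-1}(K+1)^{-3/2}-O(m_0^{-1}K^{-3})$. Choose $m_0$ so that this is positive for every $K$ and the error in (16) is below $0.01$.

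The utility is then strictly convex in $x_i$, so every best response has $x_i\in\{0,1\}$. When the other users choose from $\{0,1\}$, the number $t_i$ is an integer. The main term of (16) equals $0.64$ at $x_i=0$. At $x_i=1$ it is at least $0.81$ if $t_i=0$, and at most $0.5$ if $t_i\ge1$.

The unique best response is therefore $x_i=1$ if $t_i=0$, and $x_i=0$ otherwise. Hence the pure NE correspond one-to-one to the kernels of the digraph. ∎
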